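# Minimax Rates for Complier Parameters with Unrestricted Noncompliers

Claude

*Autonomous unpublished manuscript*

## Abstract

De-biased machine learning estimates complier parameters at the root-\(n\) rate under moment conditions on the whole population. We determine what can be achieved when only the compliers satisfy a moment condition. The target is a \(d\)-dimensional local average treatment effect or vector of complier characteristics. The complier covariance is at most a known matrix with eigenvalues \(\lambda_1\ge\dots\ge\lambda_d\), and always-takers and never-takers are arbitrary. Black-box estimates of the Riesz representer and the regression have errors \(\epsilon_\alpha\) and \(\epsilon_\gamma\ge n^{-1/2}\), the latter in conditional total variation. Under overlap, a complier share bounded away from zero, and \(\epsilon_\alpha\epsilon_\gamma\) below a small constant, the minimax squared error in probability has order
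\[
\frac1n\sum_{j\le d}\lambda_j+\Big(\frac1n\sum_{j\le \min(d,\,n\epsilon_\gamma^2)}\lambda_j^2\Big)^{1/2}+\epsilon_\alpha\epsilon_\gamma\lambda_1 ,
\]
with constants free of the dimension. In particular, the best rate for a scalar effect is \(n^{-1/4}\), even with a randomized instrument. We also give a sequential reweighting estimator that attains the trace and Frobenius terms using one scalar in place of the covariance matrix. It requires a weak fourth moment bound, and either a known propensity score or, for characteristics, a stronger product condition.

## 1 Introduction

An instrumental variable \(Z\) identifies the effect of a treatment \(D\) for compliers, the units whose treatment responds to the instrument [2]. Compliers are not labelled in the data. Their distribution is recovered by a subtraction in which always-takers and never-takers cancel. The cancellation holds only in expectation, so units that play no part in the parameter still contribute noise.

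Consider an encouragement to join a savings plan. Households that respond may have moderate wealth, while households that ignore it may include the very rich. An analyst may then be willing to bound the dispersion of compliers, but not that of everyone else.

Singh and Sun [22] develop automatic de-biased machine learning (Auto-DML) for the local average treatment effect (LATE), complier characteristics, and complier outcome distributions. Their Theorem 4 gives root-\(n\) asymptotic normality. It relies on second moments for the entire population, through their Assumption 3. We ask how much of this guarantee survives when second moments are bounded for compliers alone.

This paper has four results.

1. We prove a lower bound with three terms, involving the trace, a Frobenius norm, and the operator norm of the complier covariance. The Frobenius term is the price of not seeing who complies, and it decays as \(n^{-1/2}\) in squared error.
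2. We match the bound for every dimension and every spectrum, using a nested trimming rule that takes the covariance bound as given.
3. For characteristics with a known propensity score, we find the level of the population second moment at which the Auto-DML error bound stops being optimal.
4. Under the additional conditions of Theorem 3, we show that neither the eigenvectors nor the spectrum need be known.

Section 2 reviews earlier work. Sections 3 and 4 state the model and reduce it to a problem about signed samples. Section 5 gives the estimators, Section 6 the theorems, and Section 7 examples. Section 8 concludes. Proofs are in the appendix.

## 2 Related Work

Abadie [1] expresses complier moments as expectations with signed \(\kappa\)-weights, and Frölich [10] derives the efficiency bound for LATE with covariates. De-biased estimators appear in [4, 6, 22]. Their asymptotic variances include the variance of noncompliers, which is unbounded over our model.

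We treat nuisance estimates as black boxes, following [3]. Jin and Syrgkanis [13] show in that framework that \(n^{-1/2}+\epsilon_\alpha\epsilon_\gamma\) is the optimal error for average effects with bounded outcomes. Gu, Yin, Cai and Fan [11] refine the framework by separating approximation error from stochastic error. Our third term uses the random sign construction of [21], as does [13].

When a distribution is sampled directly and a fraction \(\rho\) of the sample is corrupted, the optimal squared error for its mean is \(\mathrm{tr}\,\Sigma/n+\rho\lambda_1\) [17]. Our Algorithm 2 adapts the directional trimming of [17] to signed weights, and our pilot is a version of the majority ball rule of [12, 19]. No Frobenius term arises in that problem. Shrinking observations by their Euclidean norm, as in [5], leads here to the larger bound \((\lambda_1\mathrm{tr}\,\Sigma/n)^{1/2}\).

With \(d=1\) and a known propensity score and complier share, the exponent \(1/4\) can be obtained by a modulus calculation in the manner of [7]. The same exponent occurs under local privacy [8]. To our knowledge, the dependence on the spectrum and on \(\epsilon_\gamma\) is new, as is Theorem 3.

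Algorithm 4 is mirror descent [19] with a logarithmic barrier [9], anchored at a proportionally fair point [14]. It was suggested by the pinning lemma [18, 20] and by the link between Bayesian information bounds and mirror descent [15].

## 3 Problem Setting and Definitions

We observe \(n\) i.i.d. copies of \(W=(Y,D,Z,X)\), with \(D\) and \(Z\) binary. Potential treatments are \(D^{(0)},D^{(1)}\), and potential outcomes are \(Y^{(0)},Y^{(1)}\). We observe \(D=D^{(Z)}\) and \(Y=Y^{(D)}\), so the exclusion restriction is built into the notation. Fix \(\bar c\in(0,1/4]\).

**Assumption 1** (Identification).

1. \((Y^{(0)},Y^{(1)},D^{(0)},D^{(1)})\) is independent of \(Z\) given \(X\).
2. \(\pi_0(X)=\mathbb P(Z=1|X)\) lies in \([\bar c,1-\bar c]\).
3. \(D^{(1)}\ge D^{(0)}\), and the complier share \(\mu=\mathbb P(D^{(1)}>D^{(0)})\) is at least \(\bar c\).

**Definition 1** (Complier mean). For characteristics, let \(V=V^{(1)}=f(X)\in\mathbb R^d\). For outcomes, let \(V=Y\in\mathbb R^d\) and \(V^{(1)}=Y^{(1)}\). Let \(\nu\) be the law of \(V^{(1)}\) among compliers, with mean \(\theta_0\) and covariance \(\Sigma_0\).

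Replacing \((Z,D)\) by \((1-Z,1-D)\) gives the complier mean of \(Y^{(0)}\). LATE is the difference of the two outcome means. For LATE, every assumption below is imposed on both.

**Assumption 2** (Complier moments). \(\Sigma_0\preceq\Sigma\).

After a rotation, \(\Sigma=\mathrm{diag}(\lambda_1,\dots,\lambda_d)\) with \(\lambda_1\ge\dots\ge\lambda_d>0\). Noncompliers need not have any moments.

We write \(|\cdot|\) for the Euclidean norm, \(\|\cdot\|\) for the \(L_2\) norm, and \(\|\cdot\|_F\) for the Frobenius norm. For a signed measure \(\Lambda\), \(|\Lambda|\) is its variation measure and \(|\Lambda|_{TV}\) is the total mass of \(|\Lambda|\). Constants \(c,C,n_0\) depend only on \(\bar c\) unless stated otherwise.

## 4 Learning Problem

### 4.1 Nuisance Parameters

The Riesz representer and the regression are
\[
\alpha_0(z,x)=\frac z{\pi_0(x)}-\frac{1-z}{1-\pi_0(x)},\qquad \gamma_0(z,x)=\mathbb P(V\in\cdot\,,D=1\mid Z=z,X=x).
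\]
The analyst has a function \(\hat\alpha\) and a sub-probability kernel \(\hat\gamma\). Both are trained on separate data and treated as fixed. We take \(|\hat\alpha|\le1/\bar c\), since clipping to that range cannot increase the error.

**Assumption 3** (Black boxes). For some \(\epsilon_\alpha\in[0,1]\) and \(\epsilon_\gamma\in[n^{-1/2},1]\),
\[
\|\hat\alpha-\alpha_0\|\le\epsilon_\alpha,\qquad \big\|\,|\hat\gamma-\gamma_0|_{TV}\big\|\le\epsilon_\gamma .
\]

For characteristics, we take \(\hat\gamma(z,x)\) to be a point mass at \(f(x)\) of size \(\hat\gamma^D(z,x)\). Then \(\epsilon_\gamma\) bounds the ordinary \(L_2\) error for the first stage \(\gamma_0^D=\mathbb E[D|Z,X]\). For a scalar outcome, an \(L_2\) rate for the distribution regressions of [22], uniform over thresholds, is enough (Appendix A.3.3). The choice \(\hat\gamma=0\), \(\epsilon_\gamma=1\) is always available.

### 4.2 Signed Samples

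The doubly robust score of [22] for a test function \(\phi(V)\) is the integral of \(\phi\) against the signed measure
\[
\Lambda_W=\hat\gamma(1,X)-\hat\gamma(0,X)+\hat\alpha(Z,X)\{D\,\delta_V-\hat\gamma(Z,X)\},
\]
where \(\delta_V\) is the point mass at \(V\).

Draw \(U\) from \(|\Lambda_W|/|\Lambda_W|_{TV}\). Let \(\kappa\) be \(|\Lambda_W|_{TV}\) times the sign of \(\Lambda_W\) at \(U\). If \(\Lambda_W=0\), set \((U,\kappa)=(V,0)\). With \(K=4+4/\bar c\), we have \(|\kappa|\le K/2\).

We call \((U,\kappa)\) the *de-biased pair*. Using zero in place of \(\hat\alpha\) gives the *plug-in pair* \((U^\circ,\kappa^\circ)\).

For characteristics, \(U=f(X)\). If the regression of \(Df(X)\) is estimated by \(f\hat\gamma^D\), the Auto-DML estimator is
\[
\hat\theta^{\rm DML}=\sum_i\kappa_if(X_i)\Big/\sum_i\kappa_i .
\]

**Definition 2** (Signed sample). I.i.d. pairs \((U_i,\kappa_i)\) with \(|\kappa_i|\le K\) form a signed sample with bias \(\rho\) if, for all bounded measurable \(\phi\),
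\[
\Big|\mathbb E[\kappa\phi(U)]-\mu\int\phi\,d\nu\Big|\le\rho\sup|\phi| .
\]

Proposition 1 shows that de-biased pairs have bias \(\epsilon_\alpha\epsilon_\gamma\) and plug-in pairs have bias \(\epsilon_\gamma/\bar c\).

## 5 Algorithm

### 5.1 Known Covariance Bound

The first two routines act on a signed sample of size \(N\). Each concerns one block of coordinates, with projection \(\Pi\), trace bound \(t\), and eigenvalue bound \(\lambda\). Write \([y]_T\) for \(y\) clipped to \([-T,T]\).

**Algorithm 1** (Pilot). Return \(\Pi U_i\) for an index \(i\) that maximizes
\[
M_i=\frac1{N-1}\sum_{l\ne i}\kappa_l\,1\{|\Pi(U_l-U_i)|\le8\sqrt t\}.
\]

**Algorithm 2** (Block estimate). The inputs are a center \(s\) in the range of \(\Pi\), a set \(A\subset\mathbb R^d\), and a bias level \(\rho\).

1. Put \(r=13\sqrt t\) and \(T_0=\sqrt{\lambda/\rho}\). Define
\[
\hat\Psi(z,v,T)=\frac1N\sum_i\kappa_i1_A(U_i)\,[v'(\Pi U_i-s-z)]_T .
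\]
2. Among \(z\) in the range of \(\Pi\) with \(|z|\le r\), let \(\hat z\) minimize
\[
\sup\{\hat\Psi(z,v,T)-2\rho T:\ |v|\le1,\ T_0\le T\le T_0+4r\}.
\]
3. Return \(s+\hat z\).

Put
\[
\tau=\mathrm{tr}\,\Sigma,\qquad m=\min(d,\lfloor n\epsilon_\gamma^2\rfloor),\qquad F^2=\sum_{i\le m}\lambda_i^2 .
\]

**Algorithm 3** (Nested trimming). Split the sample into two folds of size \(\lfloor n/2\rfloor\). Empty blocks are skipped.

1. The *head* consists of the first \(m\) coordinates if \(\epsilon_\gamma\le\bar c^2/100\), and of all coordinates otherwise. The rest form the *tail* block. Let \(\bar F^2\) be the sum of \(\lambda_i^2\) over the head.
2. Let \(J=\lceil\log_2n\rceil\) and \(\ell_j=2^{-j}\lambda_1\). For \(0\le j<J\), block \(j\) holds the head coordinates with \(\lambda_i\in(\ell_j/2,\ell_j]\). Block \(J\) holds the remaining head coordinates. Denote the projections by \(\Pi_j\) and the traces of \(\Sigma\) on the blocks by \(t_j\).
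3. On the de-biased pairs of the first fold, run Algorithm 1 for each block, including the tail. Call the head pilots \(s_j\).
4. Put \(R^2=290\tau+\sqrt n\bar F\) and
\[
A_j=\Big\{u:\sum_{l\le j}|\Pi_lu-s_l|^2\le R^2\Big\}.
\]
On the de-biased pairs of the second fold, run Algorithm 2 for block \(j\) with \(s_j\), \(A_j\), \(\lambda=\ell_j\), and \(\rho=\max(\epsilon_\alpha\epsilon_\gamma,n^{-1/2})\).
5. For the tail, with its own \(\Pi,t,s\), run Algorithm 2 on the plug-in pairs of the second fold. Use \(\lambda=\lambda_{m+1}\), \(\rho=\epsilon_\gamma/\bar c\), and \(A=\{u:|\Pi u-s|^2\le290t/\epsilon_\gamma\}\).
6. Return the sum \(\hat\theta\) of the block estimates.

Step 4 reads each observation from its high variance coordinates downward and stops once the squared length exceeds \(R^2\). An extreme observation therefore keeps the coordinates in which trimming would cause the most bias.

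### 5.2 Unknown Covariance

The next routine replaces signed weights by nonnegative weights, which it revises as the signs are revealed one at a time.

**Algorithm 4** (Sequential reweighting). The inputs are points \(x_1,\dots,x_N\), signs \(\tilde\kappa_i\in\{-1,1\}\), and a number \(H>0\).

1. Put \(G_{ij}=x_i'x_j\), \(\bar G_{ij}=G_{ij}1\{|G_{ij}|\le H/\sqrt N\}\), \(\eta=\sqrt N/(4H)\), and
\[
\mathcal K=\Big\{w\in[0,1]^N:\Big\|\sum_jw_jx_jx_j'\Big\|_F\le H\Big\}.
\]
2. Let \(w^*\) maximize \(\sum_j\ln w_j\) over \(\mathcal K\). Let \(\mathcal B\) be the Bregman divergence of \(w\mapsto-\sum_j\ln(w_j+w_j^*)\). Set \(w^1=0\) and \(I_1=\{1,\dots,N\}\).
3. For \(t=1,\dots,L=\lceil N/2\rceil\), draw \(i\) uniformly from \(I_t\). With \(b=w^t+w^*\), set
\[
g_j=1\{j\in I_t\}\,(w_i^t-\tilde\kappa_i)\,\bar G_{ij}\,\frac{b_i}{b_i+b_j},
\]
\[
w^{t+1}=\arg\min_{w\in\mathcal K}\{\eta g'w+\mathcal B(w,w^t)\},\qquad I_{t+1}=I_t\setminus\{i\}.
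\]
4. Return \(\hat x=L^{-1}\sum_{t\le L}|I_t|^{-1}\sum_{j\in I_t}w_j^tx_j\).

The factor \(b_i/(b_i+b_j)\) has two roles. Symmetrized in \(i\) and \(j\), it equals \(1/2\), so the expected progress is a squared estimation error. It also damps the noise from points that currently look like noncompliers.

**Algorithm 5** (Estimator with one tuning parameter). The input is \(\Gamma>0\). Split the de-biased pairs into three folds of size \(\lfloor n/3\rfloor\).

1. Replace each \(\kappa_i\) by a random sign \(\tilde\kappa_i\) with conditional mean \(\kappa_i/K\).
2. On the first fold, run Algorithm 1 with \(\Pi\) the identity and \(t=\Gamma\) to get a center \(s\).
3. On the second fold, run Algorithm 4 with \(x_i=U_i-s\) and \(H=C_1n\Gamma\). Replace \(s\) by \(s+\hat x/\bar\kappa\), where \(\bar\kappa\) is the average sign in the fold. If \(\bar\kappa=0\), leave \(s\) unchanged.
4. Repeat step 3 on the third fold with \(H=C_2\sqrt n\,\Gamma\). Return \(\hat\theta=s\).

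The computation consists of \(O(n)\) convex programs, each in at most \(n\) variables.

## 6 Minimax Rates

Let \(\mathcal P\) be the set of triples \((\mathbb P,\hat\alpha,\hat\gamma)\) that satisfy Assumptions 1–3. An estimator may use the data, the black boxes, and \((\Sigma,\epsilon_\alpha,\epsilon_\gamma,\bar c)\). Define
\[
r_n=\frac\tau n+\frac F{\sqrt n}+\epsilon_\alpha\epsilon_\gamma\lambda_1 .
\]

### 6.1 Lower Bound

For lower bounds, the covariate space is \(\mathbb R^d\times[0,1]\), and \(f\) is the projection onto \(\mathbb R^d\).

**Theorem 1** (Lower bound). There is an absolute constant \(c>0\) such that every estimator satisfies
\[
\sup_{\mathcal P}\mathbb P\big(|\hat\theta-\theta_0|^2\ge c\,r_n\big)\ge1/7 .
\]
This holds for complier characteristics and for LATE.

The Frobenius term is present even when \(\pi_0=1/2\) and the law of \(X\) is known. The construction uses both always-takers and never-takers.

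### 6.2 Upper Bound

**Theorem 2** (Upper bound). Suppose Assumptions 1–3 hold, \(\epsilon_\alpha\epsilon_\gamma\le\bar c/100\), and \(n\ge n_0\). For every \(y>0\), Algorithm 3 satisfies
\[
\mathbb P\big(|\hat\theta-\theta_0|^2>y\,r_n\big)\le C/y+Ce^{-cn}.
\]
For LATE, the same bound holds for the difference of the two estimated means.

Thus \(r_n\) is the minimax rate for squared error. For a scalar LATE with complier variances at most \(\sigma^2\), the optimal error is
\[
\sigma\,(n^{-1/2}+\epsilon_\alpha\epsilon_\gamma)^{1/2}.
\]
The usual product condition still marks the point at which nuisance error stops affecting the rate, but the rate it delivers is \(n^{-1/4}\).

The next result connects this regime to that of [22].

**Corollary 1** (Saturation). Consider characteristics with \(\epsilon_\alpha=0\) and \(n\ge n_0\). Add the restriction \(\mathbb E|f(X)|^2\le S\) on the whole population. The minimax rate for squared error is then
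\[
\min\{S,\ \tau+\sqrt nF\}/n ,
\]
and \(\hat\theta^{\rm DML}\) attains \(S/n\).

So Auto-DML is rate optimal while \(S\le\tau+\sqrt nF\). Beyond that level, further dispersion among noncompliers costs an optimal estimator nothing.

### 6.3 Unknown Covariance

**Assumption 4** (Stronger product condition). Either \(\hat\alpha=\alpha_0\), or the target is a vector of characteristics and
\[
\|(\hat\alpha-\alpha_0)(\hat\gamma^D-\gamma_0^D)\|\le n^{-1/2}.
\]

The first case covers lotteries and randomized encouragements. The second holds if the product of the two \(L_4\) errors is at most \(n^{-1/2}\).

**Theorem 3** (Unknown covariance). Fix \(\zeta\in(0,1)\). There are \(C_1,C_2,C,n_0\), depending only on \((\bar c,\zeta)\), with the following property. Suppose Assumptions 1 and 4 hold, \(n\ge n_0\), and
\[
n\|\Sigma_0\|_F^2+\int|u-\theta_0|^4\,d\nu(u)\le\Gamma^2. \tag{1}
\]
Then Algorithm 5 satisfies \(\mathbb P(|\hat\theta-\theta_0|^2>C\Gamma/n)\le\zeta\).

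Conversely, take any \(\Sigma\), put \(\Gamma=2(\tau+\sqrt n\|\Sigma\|_F)\), and let \(\epsilon_\alpha=0\) and \(\epsilon_\gamma^2\ge\min(d,n)/n\). Theorem 1 then holds with \(\Gamma/n\) in place of \(r_n\) on the subset of \(\mathcal P\) where (1) holds.

On that subset, an analyst who knows only \(\Gamma\) does as well, up to a constant, as one who knows \(\Sigma\). For \(d=1\), the subset allows a complier fourth moment of order \(n\lambda_1^2\).

## 7 Examples

Take a known propensity score, \(\epsilon_\gamma=1\), and \(d\le n\). Trimming by Euclidean length at radius \(R\) has the usual bound \(R^2/n+\lambda_1\tau/R^2\), whose minimum is of order \((\lambda_1\tau/n)^{1/2}\). The table compares orders of squared error.

| Spectrum | Compliers observed directly | Euclidean trimming bound | Minimax rate |
|---|---|---|---|
| \(d=1,\ \lambda_1=1\) | \(1/n\) | \(n^{-1/2}\) | \(n^{-1/2}\) |
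| \(\lambda_j=1\) | \(d/n\) | \((d/n)^{1/2}\) | \((d/n)^{1/2}\) |
| \(\lambda_j=j^{-1/2},\ d\ge2\) | \(d^{1/2}/n\) | \(d^{1/4}n^{-1/2}\) | \(((\ln d)/n)^{1/2}\) |
| \(\lambda_j=j^{-a},\ \frac12<a<1\) | \(d^{1-a}/n\) | \(d^{(1-a)/2}n^{-1/2}\) | \(n^{-1/2}\) |

In the last row, \(n\) characteristics can be estimated jointly at the same rate as one, although their total variance diverges.

The first stage also matters in a new way. If \(\Sigma\) is the identity and \(d\ge n\epsilon_\gamma^2\), the rate is \(d/n+\epsilon_\gamma\). A better first-stage learner can therefore improve the rate even when the propensity score is known.

## 8 Conclusion

Root-\(n\) guarantees for complier means do not extend uniformly to models that bound the variance of compliers alone. With a known covariance bound, the optimal squared error is the three-term rate \(r_n\). Under the conditions of Theorem 3, one scalar suffices in place of that bound.

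We have not determined whether the full rate \(r_n\) is attainable for unknown \(\Sigma\) under Assumptions 1–3 alone. We also make no claim that Algorithm 2 can be computed efficiently in high dimension.

## References

[1] A. Abadie. Semiparametric instrumental variable estimation of treatment response models. *Journal of Econometrics*, 2003.

[2] J. Angrist, G. Imbens, and D. Rubin. Identification of causal effects using instrumental variables. *JASA*, 1996.

[3] S. Balakrishnan, E. Kennedy, and L. Wasserman. The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

[4] A. Belloni, V. Chernozhukov, I. Fernández-Val, and C. Hansen. Program evaluation and causal inference with high-dimensional data. *Econometrica*, 2017.

[5] O. Catoni and I. Giulini. Dimension-free PAC-Bayesian bounds for the estimation of the mean of a random vector. arXiv:1802.04308.

[6] V. Chernozhukov, D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey, and J. Robins. Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal*, 2018.

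[7] D. Donoho and R. Liu. Geometrizing rates of convergence, II. *Annals of Statistics*, 1991.

[8] J. Duchi, M. Jordan, and M. Wainwright. Minimax optimal procedures for locally private estimation. *JASA*, 2018.

[9] D. Foster, Z. Li, T. Lykouris, K. Sridharan, and É. Tardos. Learning in games: Robustness of fast convergence. *NeurIPS*, 2016.

[10] M. Frölich. Nonparametric IV estimation of local average treatment effects with covariates. *Journal of Econometrics*, 2007.

[11] Y. Gu, Q. Yin, T. Cai, and J. Fan. Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

[12] D. Hsu and S. Sabato. Loss minimization and parameter estimation with heavy tails. *JMLR*, 2016.

[13] J. Jin and V. Syrgkanis. Sharp structure-agnostic lower bounds for general linear functional estimation. arXiv:2512.17341.

[14] F. Kelly. Charging and rate control for elastic traffic. *European Transactions on Telecommunications*, 1997.

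[15] T. Lattimore and A. György. Mirror descent and the information ratio. *COLT*, 2021.

[16] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[17] G. Lugosi and S. Mendelson. Robust multivariate mean estimation: The optimality of trimmed mean. *Annals of Statistics*, 2021.

[18] A. Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 2008.

[19] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[20] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.

[21] J. Robins, E. Tchetgen Tchetgen, L. Li, and A. van der Vaart. Semiparametric minimax rates. *Electronic Journal of Statistics*, 2009.

[22] R. Singh and L. Sun. De-biased machine learning in instrumental variable models for treatment effects. arXiv:1909.05244.

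[23] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

## A Appendix

### A.1 Identification

**Proposition 1.** Under Assumptions 1 and 3, de-biased pairs have bias \(\epsilon_\alpha\epsilon_\gamma\), and plug-in pairs have bias \(\epsilon_\gamma/\bar c\). For bounded \(\phi\ge0\),
\[
\mathbb E[(\kappa^\circ)^2\phi(U^\circ)]\le2\int\phi\,d\nu+(2\epsilon_\gamma/\bar c)\sup\phi. \tag{2}
\]

*Proof.* By independence and monotonicity, \(\gamma_0(1,x)-\gamma_0(0,x)\) is the nonnegative measure \(\mathbb P(V^{(1)}\in\cdot\,,\text{complier}\mid X=x)\). Its expectation is \(\mu\nu\).

Write \(\gamma^\phi\) for the integral of \(\phi\) against \(\gamma\). For bounded \(g\), we have \(\mathbb E[\alpha_0g|X]=g(1,X)-g(0,X)\). Therefore
\[
\mathbb E[\kappa\phi(U)|X]=\gamma_0^\phi(1,X)-\gamma_0^\phi(0,X)+\mathbb E[(\hat\alpha-\alpha_0)(\gamma_0^\phi-\hat\gamma^\phi)|X]. \tag{3}
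\]
Cauchy–Schwarz gives both bias bounds, the second because \(\|\alpha_0\|\le1/\bar c\).

The plug-in measure \(\Lambda^\circ=\hat\gamma(1,X)-\hat\gamma(0,X)\) satisfies \(|\Lambda^\circ|_{TV}\le2\) and
\[
|\Lambda^\circ|\le\gamma_0(1,X)-\gamma_0(0,X)+\sum_z|\hat\gamma(z,X)-\gamma_0(z,X)| .
\]
By overlap, the last sum has expected mass at most \(\epsilon_\gamma/\bar c\). The left side of (2) equals \(\mathbb E[|\Lambda^\circ|_{TV}\int\phi\,d|\Lambda^\circ|]\), and (2) follows. ∎

### A.2 Lower Bound

In each construction \(X=(V,X_0)\), where \(X_0\) is uniform on \([0,1]\) and independent of \(V\). Compliance type and \(Z\) are independent given \(X\). Units that are neither compliers nor always-takers are never-takers. Unless stated otherwise, \(\pi_0=1/2\) and the always-taker probability is \(1/4\). We take \(\hat\alpha=4z-2\).

We set \(Y^{(1)}=V\) and \(Y^{(0)}=0\). Then LATE equals the complier mean of \(V\), and \(Y\) is a function of \((D,X)\). The first stage \(\hat\gamma^D\) induces kernels for both outcome means, each with total variation error \(|\hat\gamma^D-\gamma_0^D|\). It therefore suffices to treat characteristics.

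#### A.2.1 Lemma

The following is Assouad's argument [23], stated in probability.

**Proposition 2.** Let laws be indexed by \(\sigma\in\{-1,1\}^I\), with common black boxes and \(\theta_{0,i}=\sigma_i\beta_i\) for \(i\in I\), where \(\beta_i>0\). Suppose that changing one sign moves the law of the sample by at most \(1/2\) in total variation distance. Then for any estimator, some \(\sigma\) has
\[
\mathbb P_\sigma\big(|\hat\theta-\theta_0|^2\ge|\beta|^2/8\big)\ge1/7 .
\]

*Proof.* Draw \(\sigma\) uniformly. The sign of \(\hat\theta_i\) differs from \(\sigma_i\) with probability at least \(1/4\). Let \(E\) be the sum of \(\beta_i^2\) over the coordinates where it differs. Then \(E\le|\hat\theta-\theta_0|^2\), \(E\le|\beta|^2\), and \(\mathbb E[E]\ge|\beta|^2/4\). Hence \(\mathbb P(E\ge|\beta|^2/8)\ge(1/4-1/8)/(7/8)=1/7\). ∎

#### A.2.2 Trace Term

Let \(V\sim\mathcal N(\theta_0,\Sigma)\) with \(\theta_{0,i}=\sigma_i\sqrt{\lambda_i/(4n)}\), and let the complier probability be \(1/2\). Both black boxes can be taken exact.

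Neighboring sample laws have Kullback–Leibler divergence \(1/2\). By Pinsker's inequality, Proposition 2 applies with \(|\beta|^2=\tau/(4n)\).

#### A.2.3 Frobenius Term

**Proposition 3.** Let \(2\tau\le S\le\sqrt nF\). There is a family in \(\mathcal P\) that satisfies the conditions of Proposition 2, with \(\hat\alpha=\alpha_0\) and
\[
|\beta|^2\ge\frac S{2304\,n},\qquad \mathbb E|V|^2\le S,\qquad |V|^2\le\frac{2nF^2}S .
\]

*Proof.* **Groups.** For \(j\ge0\), put
\[
\ell_j=2^jF^2/S,\qquad I_j=\{i\le m:\ell_j\le\lambda_i<2\ell_j\},\qquad k_j=|I_j| .
\]
Discard empty groups, and let \(I\) be the union of the others. Eigenvalues below \(\ell_0\) contribute at most \(\ell_0\tau\le F^2/2\) to \(F^2\). Thus \(F^2/8\le\sum_jk_j\ell_j^2\le F^2\).

Define
\[
q_j=\frac{4^jk_j}{2n},\qquad a_j=\frac{2^{-j}}4,\qquad T_j^2=\frac{2nF^2}{Sk_j}.
\]
Direct substitution gives
\[
\frac{S^2}{16nF^2}\le\sum_jq_j\le\frac{S^2}{2nF^2}\le\frac12,\qquad q_ja_jT_j^2=\frac{\ell_j}4,\qquad \frac{q_ja_j^2}{k_j}=\frac1{32n}. \tag{4}
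\]

**Laws.** With probability \(q_j\), let \(V=T_j\xi\), where \(\xi\) has independent uniform signs on \(I_j\) and is zero elsewhere. At such a point, the complier probability is
\[
a_j\{1+\sin(\sigma'\xi/\sqrt{k_j})\}\le1/2 .
\]
With the remaining probability, let \(V=0\) and let the complier probability be \(1/2\).

The bounds on \(|V|^2\) and \(\mathbb E|V|^2\) follow from the definition of \(T_j\) and (4). The sine is odd in \(\xi\), so \(\mu\) does not depend on \(\sigma\). Also \(\mu\ge1/4\).

**Membership.** By the same symmetry, the complier second moment matrix is diagonal. Its entries on \(I_j\) equal \(q_ja_jT_j^2/\mu\le\ell_j\). So Assumption 2 holds.

Let \(\hat\gamma^D\) be the first stage with the sine removed. Its squared error is at most \(\frac12\sum_jq_ja_j^2\le m/(64n)\le\epsilon_\gamma^2\).

**Separation.** For \(i\in I_j\),
\[
\sigma_i\,\mathbb E[\xi_i\sin(\sigma'\xi/\sqrt{k_j})]=\sin(k_j^{-1/2})\cos^{k_j-1}(k_j^{-1/2})\ge\frac1{3\sqrt{k_j}} .
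\]
Here we used \(\sin y\ge y\sin1\) on \([0,1]\), and \(\cos^{k-1}(k^{-1/2})\ge(1-\frac1{2k})^{k-1}\ge\frac12\).

Hence \(\theta_{0,i}=\sigma_i\beta_i\), with \(\beta_i\) free of \(\sigma\) and \(\beta_i^2\ge q_ja_j\ell_j/(36k_j)\). Since \(a_j\ell_j=F^2/(4S)\), (4) gives \(|\beta|^2\ge S/(2304n)\).

**Closeness.** Flipping \(\sigma_i\), for \(i\in I_j\), changes only the probability of \(D=1\) given \(Z=1\) in group \(j\). That probability lies in \([1/4,3/4]\) and moves by at most \(2a_j/\sqrt{k_j}\). The divergence per observation is therefore at most
\[
\frac{q_j}2\cdot\frac{16}3\cdot\frac{4a_j^2}{k_j}=\frac1{3n}.
\]
Pinsker's inequality completes the proof. ∎

#### A.2.4 Product Term

Assume \(\epsilon_\alpha>0\). Put \(u=\epsilon_\alpha/16\), \(v=\epsilon_\gamma/16\), \(a=8uv\), and \(T^2=\lambda_1/(2a)\). Let \(V\) equal \(0\) or \(Te_1\) with equal probability, where \(e_1\) is the first coordinate vector. At \(V=0\), the complier probability is \(1/2\).

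Divide \([0,1]\) into \(2n^2\) equal cells, and let \(\omega(X_0)\in\{-1,1\}\) be constant on each cell. At \(V=Te_1\), use the following probabilities.

| Law | \(\pi_0\) | Always-taker | Complier |
|---|---|---|---|
| \(\mathbb P_0\) | \(1/2\) | \(1/4\) | \(a\) |
| \(\mathbb P_\omega\) | \(1/2+u\omega\) | \(1/4+2uv+v\omega\) | \(a/2\) |

Take the black boxes to be exact under \(\mathbb P_0\). Under \(\mathbb P_\omega\), their errors are at most \(5u\le\epsilon_\alpha\) and \(v+2uv\le\epsilon_\gamma\). All these laws have \(\mu\ge1/4\).

Among compliers, \(V=Te_1\) has probability \(2a/(1+2a)\) under \(\mathbb P_0\) and \(a/(1+a)\) under every \(\mathbb P_\omega\). Thus Assumption 2 holds. The two values of \(\theta_0\) have squared distance at least \((aT/2)^2=uv\lambda_1\).

Average over a uniform sign \(\omega\). At \(V=Te_1\), this gives
\[
\mathbb P(Z=1)=\tfrac12,\qquad \mathbb P(D=1|Z=0)=\tfrac14,\qquad \mathbb P(D=1|Z=1)=\tfrac14+a,
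\]
exactly as under \(\mathbb P_0\).

Now draw the signs independently across cells. Given covariates that fall in distinct cells, the mixture of the sample laws coincides with the sample law under \(\mathbb P_0\). Two observations share a cell with probability at most \(1/2\), which bounds the total variation distance. By the two-point testing bound, any estimator has squared error at least \(uv\lambda_1/4\) with probability at least \(1/4\) under one of these laws.

*Proof of Theorem 1.* Appendices A.2.2 and A.2.4 give the first and third terms of \(r_n\). If \(\sqrt nF\ge2\tau\), Proposition 3 with \(S=\sqrt nF\) gives the second. Otherwise the second term is at most twice the first. The largest of the three terms is at least \(r_n/3\). ∎

### A.3 Upper Bound

#### A.3.1 Stage 1: Pilot

**Proposition 4.** Suppose \(\int|\Pi(u-\theta_0)|^2d\nu\le t\), and the signed sample has bias \(\rho\le\mu/100\). With probability at least \(1-Ce^{-cN}\), Algorithm 1 returns \(s\) with \(|s-\Pi\theta_0|\le12\sqrt t\).

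*Proof.* The set \(A_*=\{u:|\Pi(u-\theta_0)|\le4\sqrt t\}\) has \(\nu(A_*)\ge15/16\). Hence \(K\,\mathbb P(U\in A_*)\ge15\mu/16-\rho\). So some \(U_i\) lies in \(A_*\), except with probability \(e^{-cN}\).

If \(U_i\in A_*\), the set counted by \(M_i\) contains \(A_*\), so \(\mathbb E[M_i|U_i]\ge15\mu/16-\rho\). If \(|\Pi(U_i-\theta_0)|>12\sqrt t\), that set misses \(A_*\), so \(\mathbb E[M_i|U_i]\le\mu/16+\rho\).

By Hoeffding's inequality, every \(M_i\) is within \(\mu/4\) of its conditional mean, except with probability \(2Ne^{-cN}\). An index of the second kind then cannot be a maximizer. ∎

#### A.3.2 Stage 2: One Block

We use two standard inequalities [16, Lemma 6.3 and Theorem 4.12]. Let \(\xi_i\) be independent uniform signs.

- *Symmetrization.* For i.i.d. data \(W_i\), \(\mathbb E\sup_\phi|\sum_i(\phi(W_i)-\mathbb E\phi)|^2\le4\,\mathbb E\sup_\phi|\sum_i\xi_i\phi(W_i)|^2\).
- *Contraction.* If each \(\varphi_i\) is 1-Lipschitz with \(\varphi_i(0)=0\), then \(\mathbb E\sup_y|\sum_i\xi_i\varphi_i(y_i)|^2\le4\,\mathbb E\sup_y|\sum_i\xi_iy_i|^2\), where \(y\) ranges over any bounded set.

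**Proposition 5.** Suppose \(\Pi\Sigma_0\Pi\) has trace at most \(t\) and eigenvalues at most \(\lambda\). Let \(s\) and \(A\) be fixed, with \(|s-\Pi\theta_0|\le12\sqrt t\), \(\nu(A^c)\le1/2\), and \(\Pi A\) bounded. Suppose the signed sample has size \(N\ge n/3\) and bias \(\rho\in[n^{-1/2},\mu/100]\). Then Algorithm 2 satisfies
\[
\mathbb E|s+\hat z-\Pi\theta_0|^2\le C\Big\{\frac{\mathbb E[\kappa^21_A(U)|\Pi U-s|^2]+t}n+\rho\lambda+\lambda\,\nu(A^c)\Big\}.
\]

*Proof.* **Trimming bias.** Let \(s+z_*\) be the mean of \(\Pi u\) under \(\nu(\cdot|A)\). Apply Cauchy–Schwarz to the covariance of \(1_A\) with each unit linear function of \(\Pi u\). This gives
\[
|s+z_*-\Pi\theta_0|^2\le\min(\lambda,t)\,\nu(A^c)/\nu(A). \tag{5}
\]
In particular, \(|z_*|\le r\).

**Noise.** Let \(\mathcal E\) be the supremum of \(|\hat\Psi-\mathbb E\hat\Psi|\) over all admissible \((z,v,T)\), and put \(x=\Pi U-s\). We have \([y]_T=(|y+T|-|y-T|)/2\). So \(\mathcal E\) is at most the largest deviation of a sample mean from its expectation over the functions
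\[
\kappa1_A(U)\,|v'x-b|,\qquad |v|\le1,\quad |b|\le T_0+5r .
\]
Apply symmetrization. Then apply contraction with \(\varphi_i(y)=\mathrm{sign}(\kappa_i)|y|\) and \(y_i=|\kappa_i|1_A(U_i)(v'x_i-b)\). The result is
\[
\mathbb E[\mathcal E^2]\le\frac{32}N\big\{\mathbb E[\kappa^21_A|x|^2]+K^2(T_0+5r)^2\big\}. \tag{6}
\]
Note that \(T_0^2/n=\lambda/(\rho n)\le\rho\lambda\).

**Identification.** Under \(\nu(\cdot|A)\), the variable \(y=v'(\Pi u-s-z)\) has mean \(\bar y=v'(z_*-z)\) and variance at most \(\lambda/\nu(A)\). If \(T\ge2|\bar y|\), then
\[
|y-[y]_T|\le(|y-\bar y|-T/2)_+\le\frac{(y-\bar y)^2}{2T}.
\]
Put \(a=\mu\nu(A)\ge\mu/2\). Since \(\lambda/T\le\rho T\), Definition 2 gives
\[
|\hat\Psi(z,v,T)-a\bar y|\le\mathcal E+\tfrac32\rho T\qquad\text{whenever }T\ge2|\bar y|. \tag{7}
\]

By (7), the criterion at \(z_*\) is at most \(\mathcal E\). The same is then true at \(\hat z\).

Let \(\Delta=|z_*-\hat z|\le2r\), and suppose \(\Delta>0\). Apply (7) at \(\hat z\), with \(v=(z_*-\hat z)/\Delta\) and \(T=\max(T_0,2\Delta)\). This gives
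\[
a\Delta\le2\mathcal E+\tfrac72\rho(T_0+2\Delta).
\]
As \(7\rho\le a/2\), we obtain \(\Delta\le(4\mathcal E+7\sqrt{\rho\lambda})/a\). Combine this with (5) and (6). ∎

#### A.3.3 Proof of Theorem 2

First we check that \(\bar F/\sqrt n\le Cr_n\). If \(\bar F\ne F\), then \(\epsilon_\gamma>\bar c^2/100\) and \(m=\lfloor n\epsilon_\gamma^2\rfloor\ge cn\). The claim then follows from
\[
\sum_{i>m}\lambda_i^2\le\lambda_{m+1}\tau\le\tau^2/m. \tag{8}
\]

There are at most \(J+2\) blocks. By Proposition 4, all pilots succeed except with probability \(Ce^{-cn}\). Condition on a first fold for which they do.

**Head.** Put \(t_{\le j}=\sum_{l\le j}t_l\). Markov's inequality gives
\[
\nu(A_j^c)\le145\,t_{\le j}/R^2\le1/2,
\]
so Proposition 5 applies to each head block. We sum its terms over \(j\).

The sets \(A_j\) decrease with \(j\). Hence, for every \(u\),
\[
\sum_j1_{A_j}(u)\,|\Pi_ju-s_j|^2\le R^2 .
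\]
The first terms therefore sum to at most \((K^2R^2+\tau)/n\le Cr_n\), whatever the law of the noncompliers.

The second terms sum to at most \(2\rho\lambda_1\). This is at most \(2r_n\), because \(\lambda_1\le F\).

For the third terms, exchange the order of summation:
\[
\sum_j\ell_jt_{\le j}\le2\sum_l\ell_lt_l\le4\bar F^2+2\lambda_1\tau/n .
\]
The last step uses \(\ell_l\le2\lambda_i\) in blocks \(l<J\), and \(\ell_J\le\lambda_1/n\). Dividing by \(R^2\) gives
\[
\sum_j\ell_j\,\nu(A_j^c)\le C(\bar F/\sqrt n+\lambda_1/n)\le Cr_n .
\]

**Tail.** If the tail is nonempty, then \(\rho=\epsilon_\gamma/\bar c\) lies in \([n^{-1/2},\mu/100]\). Markov's inequality gives \(\nu(A^c)\le\epsilon_\gamma/2\). By (2),
\[
\mathbb E[(\kappa^\circ)^21_A(U^\circ)|\Pi U^\circ-s|^2]\le Ct .
\]
Proposition 5 bounds the mean squared error of this block by \(C(t/n+\epsilon_\gamma\lambda_{m+1})\). Since \(\lambda_{m+1}\le F/\sqrt m\) and \(m\ge n\epsilon_\gamma^2/2\), this is at most \(Cr_n\).

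The blocks are orthogonal, so the conditional mean squared error of \(\hat\theta\) is at most \(Cr_n\). Markov's inequality proves the theorem for one mean, and the triangle inequality extends it to LATE. ∎

*Remark (scalar outcomes).* If \(d=1\), there is no tail block. The proof then applies Definition 2 only to indicators of intervals and to the functions
\[
1_A\,[y]_T=\int_0^T1_A\,(1\{y>b\}-1\{y<-b\})\,db,
\]
which are mixtures of such indicators. So it is enough that \(\hat\gamma-\gamma_0\), evaluated on each half-line \((-\infty,y]\), has \(L_2\) norm at most \(\epsilon_\gamma\). One replaces \(\epsilon_\alpha\epsilon_\gamma\) by \(4\epsilon_\alpha\epsilon_\gamma\) in the algorithm and in the hypothesis.

#### A.3.4 Proof of Corollary 1

With \(\hat\alpha=\alpha_0\), the vector \(\kappa(f(X)-\theta_0)\) has mean zero. Its second moment is at most \(CS\), because \(|\theta_0|^2\le S/\mu\). The average of the \(\kappa_i\) exceeds \(\mu/2\) except with exponentially small probability. So \(\hat\theta^{\rm DML}\) attains \(S/n\). Theorem 2 gives the other upper bound.

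For the lower bound, put \(S'=\min(S,\sqrt nF)\). If \(S'\ge2\tau\), use Proposition 3 with \(S'\). Otherwise the claimed rate is at most \(\min(S,3\tau)/n\). In that case use Appendix A.2.2 with \(\Sigma\) multiplied by \(\min\{1,S/(2\tau)\}\), which ensures \(\mathbb E|V|^2\le S\). ∎

### A.4 Unknown Covariance

**Proposition 6.** Let \((x_j,\tilde\kappa_j)\), \(j\le N\), be i.i.d., and suppose \(h(x)=\mathbb E[\tilde\kappa|x]\) is nonnegative. For every \(y>0\), Algorithm 4 satisfies
\[
\mathbb P\big(|\hat x-\mathbb E[hx]|^2>y\big)\le\frac{N^2\|\mathbb E[hxx']\|_F^2+N\,\mathbb E[h|x|^4]}{H^2}+\frac{224HN^{-3/2}+4\,\mathbb E[h|x|^2]/N}y .
\]

*Proof.* Write \(h_j=h(x_j)\), and let \(\mathbf h\) be the vector of these values. We use throughout the identity
\[
\Big\|\sum_jw_jx_jx_j'\Big\|_F^2=\sum_{i,j}w_iw_jG_{ij}^2 .
\]
By Markov's inequality, the first term of the claimed bound controls \(\mathbb P(\mathbf h\notin\mathcal K)\). Condition on points \(x_1,\dots,x_N\) for which \(\mathbf h\in\mathcal K\).

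**Initial divergence.** The set \(\mathcal K\) is compact and convex, and it contains a positive vector. So \(w^*\) is positive, and its optimality gives \(\sum_jh_j/w_j^*\le N\). Therefore
\[
\mathcal B(\mathbf h,w^1)=\sum_j\{h_j/w_j^*-\ln(1+h_j/w_j^*)\}\le N .
\]

**One step.** Put \(z_j=\eta g_jb_j\). We have \(|w_i^t-\tilde\kappa_i|\le2\), \(b_j\le2\), and \(b_ib_j/(b_i+b_j)\le\sqrt{b_ib_j}/2\). Hence
\[
|z_j|\le\eta|\bar G_{ij}|\sqrt{b_ib_j}\le1/2. \tag{9}
\]
The optimality condition for \(w^{t+1}\) gives
\[
\eta g'(w^t-\mathbf h)\le\mathcal B(\mathbf h,w^t)-\mathcal B(\mathbf h,w^{t+1})+\{\eta g'(w^t-w^{t+1})-\mathcal B(w^{t+1},w^t)\}.
\]
Let \(p_j=(w_j^{t+1}+w_j^*)/b_j\). Coordinate \(j\) contributes to the braces the amount
\[
z_j(1-p_j)-(p_j-1-\ln p_j)\le z_j-\ln(1+z_j)\le z_j^2 .
\]

Let \(\mathbb E_t\) condition on the points and on the first \(t-1\) steps. Since \(b\) is the sum of two elements of \(\mathcal K\), (9) gives
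\[
\mathbb E_t\sum_jz_j^2\le4\eta^2H^2/|I_t| .
\]

**Progress.** Put \(\Delta_j=w_j^t-h_j\) and \(E_t=|\sum_{j\in I_t}\Delta_jx_j|^2\). No sign with index in \(I_t\) has yet been used, so each still has mean \(h_j\). Symmetrizing in \(i\) and \(j\),
\[
\mathbb E_t[g'(w^t-\mathbf h)]=\frac1{|I_t|}\sum_{i,j\in I_t}\Delta_i\Delta_j\bar G_{ij}\frac{b_i}{b_i+b_j}=\frac1{2|I_t|}\sum_{i,j\in I_t}\Delta_i\Delta_j\bar G_{ij}.
\]
Now \(|G_{ij}-\bar G_{ij}|\le4\eta G_{ij}^2\) and \(|\Delta_j|\le w_j^t+h_j\). The last double sum is therefore at least \(E_t-16\eta H^2\).

Combining these bounds,
\[
\frac{\eta E_t}{2|I_t|}\le\mathcal B(\mathbf h,w^t)-\mathbb E_t\mathcal B(\mathbf h,w^{t+1})+\frac{12\eta^2H^2}{|I_t|}.
\]
Take expectations and sum over \(t\le L\). Using \(N/2\le|I_t|\le N\) and \(L\ge N/2\), we obtain
\[
\frac1L\sum_{t\le L}\mathbb E[E_t]\le\frac{4N}\eta+48\eta H^2=28H\sqrt N .
\]

**Sampling error.** Define \(\bar x\) in the same way as \(\hat x\), with \(\mathbf h\) in place of each \(w^t\). By convexity, the conditional mean of \(|\hat x-\bar x|^2\) is at most \(112HN^{-3/2}\).

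Now remove the conditioning. The vector \(\bar x\) is a weighted average of the \(h_jx_j\). The weights are independent of the data, sum to one, and are at most \(2/N\). Hence \(\mathbb E|\bar x-\mathbb E[hx]|^2\le2\,\mathbb E[h|x|^2]/N\). Markov's inequality completes the proof. ∎

*Proof of Theorem 3.* **Reduction to exact weights.** There is a function \(h\) with values in \([0,1/2]\) such that, for all bounded \(\phi\),
\[
\mathbb E[h(U)\phi(U)]=\frac\mu K\int\phi\,d\nu,\qquad\text{and}\qquad \big\|\mathbb E[\tilde\kappa|U]-h(U)\big\|^2\le\frac1{K^2n}.
\]
If \(\hat\alpha=\alpha_0\), take \(h=\mathbb E[\tilde\kappa|U]\), which is nonnegative by (3). In the other case of Assumption 4, take \(h=\mathbb P(\text{complier}\mid U)/K\), and use (3) with Jensen's inequality.

Let \(\mathbb Q\) be the law that keeps the distribution of the \(U_i\) and gives each sign conditional mean exactly \(h(U_i)\). The chi-squared divergence of one actual pair from one \(\mathbb Q\) pair is
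\[
\mathbb E\Big[\frac{(\mathbb E[\tilde\kappa|U]-h)^2}{1-h^2}\Big]\le\frac1n .
\]
The likelihood ratio of the sample thus has second moment at most \(e\) under \(\mathbb Q\). Every event \(E\) then satisfies \(\mathbb P(E)\le\sqrt{e\,\mathbb Q(E)}\). It suffices to achieve failure probability \(\zeta^2/e\) under \(\mathbb Q\). Below, constants may depend on \(\zeta\).

**Pilot.** Under \(\mathbb Q\), the pairs \((U_i,K\tilde\kappa_i)\) form a signed sample with bias zero. By (1), \(\mathrm{tr}\,\Sigma_0\le\Gamma\). Proposition 4 gives \(|s-\theta_0|^2\le144\Gamma\), except with exponentially small probability.

**One pass.** Suppose the current center satisfies \(|s-\theta_0|^2\le\Delta\), and put \(x=U-s\). Then \(\mathbb E[hx]=(\mu/K)(\theta_0-s)\), and
\[
\|\mathbb E[hxx']\|_F\le\frac\Gamma{\sqrt n}+\Delta,\qquad \mathbb E[h|x|^4]\le8(\Gamma^2+\Delta^2),\qquad \mathbb E[h|x|^2]\le\Gamma+\Delta .
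\]
Apply Proposition 6 with \(H\) a sufficiently large constant multiple of \(\sqrt n(\Gamma+\sqrt n\Delta)\). The average sign \(\bar\kappa\) has mean \(\mu/K\ge\bar c/K\) and variance at most \(1/N\). It follows that, with probability at least \(1-\zeta^2/(3e)\), the updated center has squared error at most
\[
C(\Gamma+\sqrt n\,\Delta)/n .
\]

**Two passes.** The first pass has \(\Delta=144\Gamma\). It uses \(H\) of order \(n\Gamma\) and leaves squared error at most \(C\Gamma/\sqrt n\). The second pass takes this bound as \(\Delta\). It uses \(H\) of order \(\sqrt n\,\Gamma\) and leaves squared error at most \(C\Gamma/n\).

**Converse.** Here \(m=\min(d,n)\), so (8) shows that \(r_n\) has order \(\Gamma/n\). The laws of Appendix A.2.2 have complier fourth central moment at most \(3\tau^2\). The laws of Proposition 3 with \(S=\sqrt nF\) have \(|V-\theta_0|^2\le8\sqrt nF\), so their fourth central moment is at most \(8\sqrt nF\tau\).

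Both quantities are at most \(3\Gamma^2/4\), and \(n\|\Sigma_0\|_F^2\le\Gamma^2/4\). Both families therefore satisfy (1), and the proof of Theorem 1 applies unchanged. ∎
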